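\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\setlist[enumerate]{leftmargin=2.3em,itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Gram}{\operatorname{Gram}}
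\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\tp}{\mathsf{T}}

\title{Establishing Second-Order KKT Guarantees for Mirror Descent
through Volume Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex mirror descent is now known to converge to a Karush--Kuhn--Tucker
(KKT) point even when the limit lies on the boundary~\cite{dingtoh}. That limit
may be a saddle point, and the usual way to leave saddle points in polynomial
time is to inject noise or to compute directions of negative curvature. We show
that, for quadratic objectives, mirror descent needs only a random starting
point. On every compact convex set and for every smooth Legendre kernel, the
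negative curvature accumulated over \(T\) steps is at most
\((r+o(1))\log T\) with high probability, where \(r\) is the number of negative
eigenvalues of the objective. The constant \(r\) is sharp, and for cubic
objectives escape can take exponentially many steps. With a small regularizing
term, as in the entropic Gromov--Wasserstein algorithm, the method reaches an
approximate second-order KKT point in polynomially many steps. The proof rests
on an indefinite quadratic form that is monotone along the dual iteration for
all kernels at once. For \(C^2\) objectives on arbitrary polytopes, we further
show that strict saddle points on the boundary are almost surely avoided. For
concave objectives, entropic mirror descent converges linearly, and almost
surely to a local minimizer.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in X}f(x),
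\end{equation}
where \(X\subset\R^n\) is a compact convex set of dimension \(d\geq1\), and
\(f\) is \(C^2\) near \(X\) and possibly nonconvex. Write \(X^\circ:=\ri X\),
and let \(V\) be the linear space parallel to \(X\). All gradients and Hessians
are taken within \(\aff X\). Thus \(\nabla f(x)\in V\), and \(\nabla^2f(x)\) is
a symmetric operator on \(V\).

\begin{definition}[Kernel]\label{def:kernel}
A \emph{kernel} on \(X\) is a convex function \(\phi\) of Legendre type on
\(\aff X\) \cite[Section~26]{rockafellar} such that
\(X^\circ\subseteq\dom\phi\subseteq X\), and \(\phi\) is \(C^2\) on \(X^\circ\)
with \(\nabla^2\phi\succ0\). Its Bregman divergence is
\(D_\phi(z,x):=\phi(z)-\phi(x)-\ip{\nabla\phi(x)}{z-x}\).
\end{definition}

\begin{definition}[Polyhedral setting]\label{def:polyhedral}
In the \emph{polyhedral setting}, \(X=\{x\in\overline C:Ax=b\}\), where
\(C=\prod_iI_i\) is a product of open intervals that meets \(\{Ax=b\}\), and
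\(\phi\) is the restriction of \(\sum_ih_i(x_i)\). Each \(h_i\) is a \(C^2\)
Legendre function on \(I_i\) with \(h_i''>0\), and \(h_i''\to\infty\) at every
endpoint of \(I_i\) that \(x_i\) attains on \(X\).
\end{definition}

This setting contains the Shannon, Fermi--Dirac and Burg entropies and the
power kernels, and the polytope may be degenerate. Given \(x_0\in X^\circ\),
stepsizes \(\alpha_k>0\) fixed in advance, and a parameter \(\eps\geq0\), we
study the iteration
\begin{equation}\label{eq:md}
 x_{k+1}=\arg\min_{x\in X}\Bigl\{\ip{\nabla f(x_k)}{x}+\eps\phi(x)
 +\frac1{\alpha_k}D_\phi(x,x_k)\Bigr\}.
\end{equation}
For \(\eps=0\) this is plain mirror descent. On a transportation polytope with
the Shannon entropy, the cases \(\eps>0\) and \(\eps=0\) are two standard
algorithms for the Gromov--Wasserstein problem~\cite{peyre,xu}, which is a
nonconvex quadratic program.

Ding and Toh~\cite{dingtoh} proved that plain mirror descent converges to a KKT
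point for definable objectives and a class of separable kernels, with boundary
limits allowed. Chen and So~\cite{chenso} and Chen, Fan and
So~\cite{chenfanso} obtained related results independently. These theorems do
not distinguish minimizers from saddle points. To make that distinction, let
\(V_x\subseteq V\) be the space parallel to the smallest face of \(X\)
containing \(x\), and set \(\gap(x):=\max_{z\in X}\ip{\nabla f(x)}{x-z}\).

\begin{definition}[Second-order KKT point]\label{def:sokkt}
A point \(x\in X\) is a \emph{KKT point} if \(\gap(x)=0\). It is a
\emph{second-order KKT point} if also \(\ip v{\nabla^2f(x)v}\geq0\) for all
\(v\in V_x\). The remaining KKT points are \emph{strict saddle points}. A point
\(x\in X^\circ\) is an \emph{\(\eta\)-second-order KKT point} if
\begin{equation}\label{eq:approx}
 \gap(x)\leq\eta,\qquad \nabla^2f(x)+\eta\nabla^2\phi(x)\succeq0 .
\end{equation}
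\end{definition}

Conditions of the form \eqref{eq:approx} are the usual target of second-order
interior methods~\cite{haeser,oneill,dvurechensky}. In the polyhedral setting,
any limit \(\bar x\) of such points as \(\eta\downarrow0\) is a second-order
KKT point, because \(\ip v{\nabla^2\phi(x)v}\) stays bounded as \(x\to\bar x\)
for \(v\in V_{\bar x}\). The stronger condition of nonnegative curvature on the
whole critical cone is NP-hard to test~\cite{murty}.

\subsection{Challenges in second-order KKT recovery}

\noindent\textbf{Saddle points on the boundary.}
Stable manifold theory shows that mirror descent almost surely avoids interior
strict saddle points~\cite{lee,ppwvanishing}. For multiplicative weights on a
product of simplices, the update is smooth up to the boundary, and the same
tool applies there~\cite{kpt,mpp,ppwmwu}. This smoothness is lost on a
degenerate polytope. For instance, on the cone
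\(\{x\geq0:x_1+x_2=x_3+x_4\}\), an entropic step with a constant gradient sends
\(x_1\) to
\[
 a_1x_1\sqrt{\frac{a_3x_3+a_4x_4}{a_1x_1+a_2x_2}}
\]
for some constants \(a_i>0\). In general this is not differentiable at the
vertex. Degenerate vertices matter in applications: every vertex of the
Birkhoff polytope of order at least three is degenerate.

\medskip
\noindent\textbf{Exponential escape times.}
Almost sure avoidance says nothing about running time. Du et al.~\cite{du}
showed that randomly initialized gradient descent can spend exponentially many
steps near strict saddle points, since each saddle point can contract the
direction needed to leave the next one. General polynomial guarantees therefore
modify the algorithm. They perturb the iterates repeatedly~\cite{jin}, search
for negative curvature~\cite{oneill,lu}, or solve second-order
subproblems~\cite{ye,haeser,dvurechensky}. Polynomial bounds from random
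initialization alone are known for particular models, such as phase
retrieval~\cite{ccfm}.

\medskip
\noindent\textbf{Quadratic programs.}
A quadratic objective does not obviously help. The iteration \eqref{eq:md}
remains nonlinear, and there may be exponentially many strict saddle points. In
the metric-flattening variables \(2\sqrt x\) of~\cite{dingtoh}, entropic mirror
flow for a quadratic is the gradient flow of a quartic on a possibly singular
variety. These observations lead to the following question.

\begin{quote}
\itshape
Does a random starting point suffice for mirror descent to reach second-order
KKT points on the boundary, and can it do so in polynomially many steps?
\end{quote}

\paragraph{Contributions.}
We answer this question in three parts.
\begin{enumerate}
\item \textbf{Polynomial escape for all quadratic programs.}
For every quadratic objective, compact convex set and kernel, the negative
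curvature accumulated by plain mirror descent grows at most logarithmically
(Theorem~\ref{thm:main}). The kernel need not be separable or definable, and
the size of the initial randomization enters only through its logarithm. With a
small \(\eps>0\), the iteration reaches an \(\eta\)-second-order KKT point in
\(\widetilde O(\eta^{-4})\) steps (Theorem~\ref{thm:complexity}). The
logarithmic bound has the optimal leading constant and fails for cubic
objectives (Proposition~\ref{prop:sharp}).

\item \textbf{Second-order convergence on every polytope.}
In the polyhedral setting, strict saddle points are almost surely avoided for
every \(C^2\) objective, also with diminishing stepsizes
(Theorem~\ref{thm:avoid}). For such objectives the limit obtained
in~\cite{dingtoh} is almost surely a second-order KKT point. It is a strict
local minimizer when the linear term is generic.

\item \textbf{Local minimizers for concave objectives.}
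For every concave \(C^2\) objective, entropic mirror descent with any constant
stepsize converges linearly, and almost surely to a local minimizer
(Theorem~\ref{thm:concave}). For Gromov--Wasserstein matching of two Euclidean
point clouds of equal size, the limit is almost surely a locally optimal
permutation.
\end{enumerate}

\noindent\textbf{Closest related work.}
To our knowledge, the closest results are those of Panageas, Piliouras and
Wang~\cite{ppwmwu}, which are asymptotic and concern products of simplices, and
those of~\cite{ye,haeser,oneill,dvurechensky}. The latter have a better
dependence on \(\eta\) than ours, but their algorithms use curvature
information. Recent convergence analyses of entropic Gromov--Wasserstein
algorithms appear in~\cite{houry,marks}.

Several of our tools have a history. Monotone indefinite quadratic forms go
back to Smith~\cite{smith}, and Lemma~\ref{lem:volume} is an instance of
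Wojtkowski's volume estimate for such forms~\cite{wojtkowski}. Volume in dual
coordinates has been used to study learning in games~\cite{cheung,flokas}. What
we add is that the inverse Hessian of the objective defines such a form for
every kernel, and that the resulting expansion is limited by the slow growth of
the dual iterates. The proof of Theorem~\ref{thm:avoid} adapts the classical
invariant cone argument. Our use of conformal circuits follows~\cite{dingtoh},
and the cubic example adapts the mechanism of~\cite{du}.

\paragraph{Notation.}
Unmarked norms are Euclidean or the induced operator norms. We write
\(\tau_k:=\sum_{j<k}\alpha_j\) and \(R:=\diam X\), and \(Q^\dagger\) denotes the
pseudoinverse of \(Q\). ``Null'' and ``almost every'' refer to
\(d\)-dimensional Lebesgue measure.

Section~\ref{sec:prelim} collects known facts, and Section~\ref{sec:geometry}
studies the geometry of the dual iteration. The main results are in
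Section~\ref{sec:main}, and Section~\ref{sec:applications} specializes them to
three families of kernels. Two proofs are placed in the appendix.

\section{Preliminaries}\label{sec:prelim}

Since \(X\) is compact, \(\nabla\phi\) is a \(C^1\) diffeomorphism from
\(X^\circ\) onto \(V\) \cite[Theorem~26.5]{rockafellar}. Denote its inverse by
\(m\), and put \(H(x):=[\nabla^2\phi(x)]^{-1}\), so that \(Dm(y)=H(m(y))\). In
the dual variable \(y_k:=\nabla\phi(x_k)\), iteration \eqref{eq:md} reads
\begin{equation}\label{eq:dual}
 (1+\eps\alpha_k)\,y_{k+1}=G_k(y_k),\qquad
 G_k(y):=y-\alpha_k\nabla f(m(y)).
\end{equation}
A set of starting points \(x_0\) is null exactly when the corresponding set of
\(y_0\) is null.

We use one-sided relative smoothness~\cite{bbt}: for some \(L\geq0\),
\begin{equation}\label{eq:smooth}
 L\phi-f\ \text{ is convex on }X^\circ .
\end{equation}
Equivalently, the eigenvalues of \(H(x)^{1/2}\nabla^2f(x)H(x)^{1/2}\) are at
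most \(L\).

\begin{definition}[Accumulated negative curvature]
Let \(\nu_1(x),\nu_2(x),\ldots\) be the absolute values of the negative
eigenvalues of \(H(x)^{1/2}\nabla^2f(x)H(x)^{1/2}\), with multiplicity. Let
\(\nu(x)\) be the largest of them, or \(0\) if there are none. Set
\[
 \cK_T:=\sum_{k<T}\sum_i\log\bigl(1+\alpha_k\nu_i(x_k)\bigr).
\]
\end{definition}

The second condition in \eqref{eq:approx} says that \(\nu(x)\leq\eta\).

A \emph{circuit} of \(A\) is a nonzero vector of \(\ker A\) with
inclusion-minimal support. There are finitely many circuits up to scaling.

\begin{lemma}[Conformal decomposition~\cite{elementary}]\label{lem:conformal}
Each \(w\in\ker A\) is a sum of at most \(n\) circuits \(u\) such that
\(u_iw_i>0\) whenever \(u_i\neq0\).
\end{lemma}

The following first-order result is used only in
Corollaries~\ref{cor:second} and~\ref{cor:gw}(i).

\begin{theorem}[{Ding and Toh \cite[Theorem~4.1]{dingtoh}}]\label{thm:DT}
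In the polyhedral setting, suppose that each \(h_i\) is \(C^3\) and that
\(1/h_i''\) is Lipschitz on \(\{x_i:x\in X^\circ\}\). Let \(S_i\) be a primitive
of \(\sqrt{h_i''}\), and \(S(x):=(S_i(x_i))_i\). Suppose that, in one o-minimal
structure, \(f|_X\) is definable, the closure of \(S(X^\circ)\) is compact and
definable, and \(S^{-1}\) has a continuous definable extension to this closure.
If \(L\phi\pm f\) are convex, \(\eps=0\), \(\alpha_k\leq\bar\alpha\),
\(\bar\alpha L<1\) and \(\tau_k\to\infty\), then \(x_k\) converges to a KKT
point.
\end{theorem}

The hypotheses on the kernel hold for the Shannon, Fermi--Dirac and power
kernels~\cite[Section~5]{dingtoh}. The blow-up condition in
Definition~\ref{def:polyhedral} adds nothing to them: a Lipschitz function
\(1/h_i''\) has a limit at an endpoint, and this limit is zero because \(h_i'\)
is unbounded there.

\section{Geometry of the Dual Iteration}\label{sec:geometry}

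\subsection{Boundary extension of the inverse metric}

The primal update can fail to be differentiable at the boundary. In contrast,
the derivative \(I-\alpha_k\nabla^2f(x)H(x)\) of the dual update has a limit
there.

\begin{lemma}\label{lem:extension}
In the polyhedral setting, \(\nabla^2\phi\succeq\sigma I\) on \(X^\circ\) for
some \(\sigma>0\), and \(H\) extends continuously to \(X\) with
\(\range H(x)=V_x\). In particular, \(m\) is Lipschitz.
\end{lemma}

\begin{proof}
Each \(h_i''\) is positive and continuous and blows up at the attained
endpoints. By compactness, it is at least some \(\sigma>0\) at all values in
\(I_i\) that \(x_i\) takes on \(X\). For \(x\in X\), let
\(J(x):=\{i:x_i\in I_i\}\), so that
\(V_x=\{v\in\ker A:v_i=0\text{ for }i\notin J(x)\}\). For \(g\in V\), define
\(H(x)g\) as the unique \(v\in V_x\) satisfying
\begin{equation}\label{eq:H}
 \sum_{i\in J(x)}h_i''(x_i)v_iw_i=\ip gw\qquad(w\in V_x).
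\end{equation}
This operator has range \(V_x\) and agrees with \(H\) on \(X^\circ\).

Let \(x^j\to x\) in \(X\), and put \(v^j:=H(x^j)g\). The choice \(w=v^j\) gives
\[
 \sigma\norm{v^j}^2\leq\sum_{i\in J(x^j)}h_i''(x_i^j)(v_i^j)^2=\ip g{v^j}.
\]
Hence both \(v^j\) and the middle sum are bounded, and \(v^j_i\to0\) for
\(i\notin J(x)\). Every cluster point of \(v^j\) therefore lies in \(V_x\). It
satisfies \eqref{eq:H}, since \(V_x\subseteq V_{x^j}\) for large \(j\). Thus
\(v^j\to H(x)g\).
\end{proof}

\subsection{A monotone indefinite form}

Now let \(X\) and \(\phi\) be arbitrary, and let \(f\) be quadratic with
Hessian \(Q\). Let \(V_-\subseteq V\) be the span of the eigenvectors of \(Q\)
with negative eigenvalues, let \(P_-\) be the orthogonal projector onto it, and
suppose that \(r:=\dim V_-\geq1\). On \(W:=\range Q\), define
\[
 q(v,w):=-\ip v{Q^\dagger w},\qquad q(v):=q(v,v).
\]
This form does not involve the kernel. It is positive definite on \(V_-\), and
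\begin{equation}\label{eq:projection}
 q(P_-v)\geq q(v)\qquad(v\in W).
\end{equation}

\begin{lemma}\label{lem:pair}
Assume \eqref{eq:smooth} and \(\alpha_kL\leq2\). If \(y-y'\in W\), then
\(G_k(y)-G_k(y')\in W\) and
\[
 q\bigl(G_k(y)-G_k(y')\bigr)\geq q(y-y').
\]
\end{lemma}

\begin{proof}
Put \(v:=y-y'\) and \(z:=m(y)-m(y')\). Then
\(G_k(y)-G_k(y')=v-\alpha_kQz\in W\). Convexity of \(\phi\) gives
\(\ip vz\geq0\), and \eqref{eq:smooth} gives \(\ip z{Qz}\leq L\ip vz\). Since
\(QQ^\dagger v=v\),
\[
 q(v-\alpha_kQz)=q(v)+2\alpha_k\ip vz-\alpha_k^2\ip z{Qz}
 \geq q(v)+\alpha_k(2-\alpha_kL)\ip vz\geq q(v).\qedhere
\]
\end{proof}

The next lemma quantifies this monotonicity for \(r\)-dimensional volumes. Fix
a basis \(e_1,\ldots,e_r\) of \(V_-\) that is orthonormal for \(q\). For a
linear map \(Z:V_-\to W\), set \(\Gram(Z):=(q(Ze_i,Ze_j))_{i,j}\).

\begin{lemma}\label{lem:volume}
Assume \eqref{eq:smooth}, and let \(x\in X^\circ\), \(\alpha>0\) and
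\(\alpha L\leq2\). If \(\Gram(Z)\succ0\), then \(Z^+:=(I-\alpha QH(x))Z\)
satisfies \(\Gram(Z^+)\succ0\) and
\[
 \det\Gram(Z^+)\geq\det\Gram(Z)\prod_{i=1}^r\bigl(1+\alpha\nu_i(x)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Write \(H=H(x)\). Let \(s_j\) be orthonormal eigenvectors of
\(H^{1/2}QH^{1/2}\) for its nonzero eigenvalues \(\lambda_j\). By Sylvester's
law of inertia there are \(\dim W\) such eigenvalues, of which \(r\) are
negative. We list the negative ones first. The vectors
\[
 b_j:=\abs{\lambda_j}^{-1/2}QH^{1/2}s_j
     =\lambda_j\abs{\lambda_j}^{-1/2}H^{-1/2}s_j
\]
form a basis of \(W\), and they satisfy
\[
 QHb_j=\lambda_jb_j,\qquad
 q(b_i,b_j)=-\operatorname{sign}(\lambda_j)\,\delta_{ij}.
\]
In this basis, \(I-\alpha QH\) has two diagonal blocks,
\(D_1=\Diag(1+\alpha\nu_i(x))\) and \(D_2\). The diagonal entries of \(D_2\)
are \(1-\alpha\lambda_j\) with \(0<\lambda_j\leq L\), so \(\norm{D_2}\leq1\).

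Split the matrix of \(Z\) into its first \(r\) rows \(Z_1\) and its remaining
rows \(Z_2\). Then \(\Gram(Z)=Z_1^\tp Z_1-Z_2^\tp Z_2\), so \(Z_1\) is
invertible. With \(B:=Z_2Z_1^{-1}\),
\[
 \Gram(Z)=Z_1^\tp(I-B^\tp B)Z_1,\qquad\norm B<1 .
\]
Passing to \(Z^+\) replaces \(Z_1\) by \(D_1Z_1\) and \(B\) by
\(D_2BD_1^{-1}\). Both \(D_2\) and \(D_1^{-1}\) have norm at most one, so no
singular value of \(B\) increases. Hence \(I-B^\tp B\) remains positive
definite and its determinant does not decrease, while \((\det Z_1)^2\) is
multiplied by \((\det D_1)^2\).
\end{proof}

\section{Volume growth and second-order KKT convergence}\label{sec:main}

\subsection{Main convergence results}

We begin with quadratic objectives. The starting point is a Gaussian
perturbation, in the dual variable, of an arbitrary point:
\begin{equation}\label{eq:init}
 x_0=m(y_0),\qquad y_0=\bar y+\rho\,\xi .
\end{equation}
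Here \(\bar y\in V\) and \(\rho>0\) are arbitrary, and \(\xi\) is a standard
Gaussian vector in \(V\). Drawing \(x_0\) costs one mirror step and requires no
information about \(f\).

\begin{theorem}[Logarithmic bound on negative curvature]\label{thm:main}
Let \(\phi\) be any kernel on a compact convex set \(X\). Let \(f\) be
quadratic, with a Hessian of norm \(\Lambda\) that has \(r\geq1\) negative
eigenvalues. Assume \eqref{eq:smooth}, \(\alpha_kL\leq2\) and \eqref{eq:init}.
Then, for all \(\eps\geq0\) and \(T\geq1\),
\begin{equation}\label{eq:main}
 \E\,e^{\cK_T}\leq e^{r\eps\tau_T}
 \Bigl(e+\frac{e\,\tau_T^2\Lambda^2R^2}{r\rho^2}\Bigr)^{r/2}.
\end{equation}
Consequently, for \(\delta\in(0,1)\), with probability at least \(1-\delta\),
\begin{equation}\label{eq:whp}
 \cK_T\leq r\eps\tau_T+B_T,\qquad
 B_T:=\frac r2\log\Bigl(e+\frac{e\,\tau_T^2\Lambda^2R^2}{r\rho^2}\Bigr)
      +\log\frac1\delta .
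\end{equation}
If \(\eps=0\) and \(\alpha_k\equiv\alpha\), then on this event, for every
\(\eta>0\), at most \(B_T/\log(1+\alpha\eta)\) indices \(k<T\) satisfy
\(\nu(x_k)>\eta\).
\end{theorem}

The proof is in Section~\ref{sec:proof-main}. Plain mirror descent can stall
for arbitrarily long near boundary points that are not KKT
points~\cite{chenliso}. A small regularization removes this first-order
obstruction.

\begin{theorem}[Polynomial complexity]\label{thm:complexity}
In the setting of Theorem~\ref{thm:main}, suppose that
\(\nabla^2\phi\succeq\sigma I\) for some \(\sigma>0\), and that
\(\ip{\nabla\phi(x)}{z-x}\leq\Omega\) for all \(x\in X^\circ\) and \(z\in X\).
Choose
\[
 \alpha_k\equiv\alpha\leq\frac\sigma\Lambda,\qquad
 0<\eta\leq\frac1\alpha,\qquad \eps=\frac\eta{\max\{2\Omega,8r\}},
\]
and put \(\Gamma:=\max_X\norm{\nabla f}+\eps\norm{y_0}\). For every \(T\geq1\),
with probability at least \(1-\delta\), the number of indices \(k<T\) for which
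\(x_k\) is not an \(\eta\)-second-order KKT point is at most
\begin{equation}\label{eq:count}
 \frac T4+\frac{2B_T}{\alpha\eta}
 +\Bigl(\frac{4R(\Gamma+\Lambda R)}{\alpha\eps\eta}\Bigr)^2 .
\end{equation}
\end{theorem}

For fixed \(\alpha,\Gamma,\Lambda,R\), half of the first \(T\) iterates
therefore satisfy \eqref{eq:approx} once \(T\) is of order
\(\max\{\Omega,r\}^2\eta^{-4}\), up to logarithmic factors. The proof is in
Section~\ref{sec:proof-complexity}. We next turn to general objectives.

\begin{theorem}[Avoidance of boundary saddle points]\label{thm:avoid}
In the polyhedral setting, assume \eqref{eq:smooth}, \(\eps=0\),
\(\alpha_k\leq\bar\alpha\), \(\bar\alpha L<1\) and \(\tau_k\to\infty\). Then the
following holds for almost every \(x_0\in X^\circ\): if \(x_k\) converges to a
point \(x_\star\), then \(\nabla^2f(x_\star)\) is positive semidefinite on
\(V_{x_\star}\).
\end{theorem}

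\begin{corollary}\label{cor:second}
Under the assumptions of Theorem~\ref{thm:DT}, mirror descent converges to a
second-order KKT point from almost every \(x_0\). Moreover, for almost every
\(a\in V\), mirror descent applied to \(f-\ip a\cdot\) converges to a strict
local minimizer from almost every \(x_0\).
\end{corollary}

Both statements are proved in Section~\ref{sec:proof-avoid}. For concave
objectives, neither definability nor genericity is needed, and the stepsizes
need not be small.

\begin{theorem}[Convergence to local minimizers]\label{thm:concave}
Let \(X=\{x\geq0:Ax=b\}\) be compact and contain a positive vector, let
\(\phi(x)=\sum_ix_i(\log x_i-1)\), and let \(f\) be concave on \(X\). Assume
\(\eps=0\), \(\alpha_k\leq\bar\alpha<\infty\) and \(\tau_k\to\infty\).
\begin{enumerate}[label=(\roman*)]
\item For every \(x_0\in X^\circ\), there are a KKT point \(x_\star\) and a
constant \(\gamma>0\) such that
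\(\norm{x_k-x_\star}=O(e^{-\gamma\tau_k/2})\).
\item For almost every \(x_0\), the point \(x_\star\) is a local minimizer of
\eqref{eq:problem}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:concave}. The next proposition, proved in
Appendix~\ref{app:sharp}, marks the limits of these results.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let \(\eps=0\).
\begin{enumerate}[label=(\roman*)]
\item For all \(r\geq1\) and \(\theta\in(0,1)\), there is an instance of
Theorem~\ref{thm:main} with \(\alpha_k\equiv1\) in which
\(\cK_T=(\theta r+o(1))\log T\) from every starting point.
\item On \([-1,1]^n\) with the Fermi--Dirac entropy, there is a cubic \(f\) with
\(\norm{\nabla^2f}\leq11\) and the following property. If
\(\alpha_k\equiv\alpha\leq1/2\) and \(y_0\in(0,1/10]^n\), then
\(\nu(x_k)>1/8\) for all \(k<2^{n-1}\).
\item On a simplex with the Shannon entropy, there is a quadratic \(f\) for
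which, whenever \(\tau_k\to\infty\), an open set of starting points leads to a
KKT point that is not a local minimizer.
\end{enumerate}
\end{proposition}

The event in (ii) has probability at least \(0.96\) under \eqref{eq:init} with
\(\bar y=\1/20\) and \(\rho=1/(100\sqrt n)\). Thus Theorem~\ref{thm:main} does
not extend beyond degree two.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We follow an \(r\)-dimensional plane of starting points. Its image always
projects injectively to \(V_-\), negative curvature inflates the volume of this
projection, and bounded gradients leave little room for inflation.

Condition on the component \(\xi^\perp\) of \(\xi\) orthogonal to \(V_-\). Then
\(y_0=\bar y+\rho\xi^\perp+u\), where \(u\in V_-\) has density \(p_\rho\) and
\[
 p_s(u):=(2\pi s^2)^{-r/2}e^{-\norm u^2/(2s^2)}.
\]
All iterates are \(C^1\) functions of \(u\). Set
\(\omega_k:=\prod_{j<k}(1+\eps\alpha_j)\) and \(w_k:=\omega_ky_k\). By
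\eqref{eq:dual},
\begin{equation}\label{eq:w}
 w_{k+1}=\omega_kG_k(w_k/\omega_k)=w_k-\alpha_k\omega_k\nabla f(x_k).
\end{equation}
Define \(\Phi:V_-\to V_-\) by \(\Phi(u):=P_-w_T(u)\).

\medskip
\noindent\emph{Injectivity.}
Let \(u\neq u'\). By Lemma~\ref{lem:pair}, \eqref{eq:w} and the homogeneity of
\(q\), the differences \(w_k(u)-w_k(u')\) lie in \(W\), and their \(q\)-values
are nondecreasing in \(k\). With \eqref{eq:projection}, this gives
\[
 q\bigl(\Phi(u)-\Phi(u')\bigr)\geq q\bigl(w_T(u)-w_T(u')\bigr)\geq q(u-u')>0 .
\]
Hence \(\Phi\) is injective.

\medskip
\noindent\emph{Expansion.}
Let \(Z_k:=Dw_k(u)\). Then \(Z_0\) is the inclusion of \(V_-\) in \(W\), so
\(\Gram(Z_0)=I\). Differentiating \eqref{eq:w} gives
\(Z_{k+1}=(I-\alpha_kQH(x_k))Z_k\). By Lemma~\ref{lem:volume},
\(\Gram(Z_T)\succ0\) and \(\det\Gram(Z_T)\geq e^{2\cK_T}\). Since
\(D\Phi=P_-Z_T\), inequality \eqref{eq:projection} yields
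\(\Gram(D\Phi)\succeq\Gram(Z_T)\). As \(\det\Gram(D\Phi)=(\det D\Phi)^2\), we
obtain
\begin{equation}\label{eq:jacobian}
 \abs{\det D\Phi(u)}\geq e^{\cK_T(u)} .
\end{equation}

\medskip
\noindent\emph{Confinement.}
Fix \(\hat x\in X\), and put
\[
 a:=P_-\Bigl(\bar y-\sum_{k<T}\alpha_k\omega_k\nabla f(\hat x)\Bigr),\qquad
 \ell:=\tau_Te^{\eps\tau_T}\Lambda R .
\]
We have \(\omega_k\leq e^{\eps\tau_T}\) and
\(\norm{\nabla f(x_k)-\nabla f(\hat x)}\leq\Lambda R\). Summing \eqref{eq:w}
therefore gives \(\norm{\Phi(u)-a}\leq\norm u+\ell\). Let
\(s^2:=\rho^2+\ell^2/r\). By the Cauchy--Schwarz inequality,
\((\norm u+\ell)^2\leq s^2(\norm u^2/\rho^2+r)\), and so
\begin{equation}\label{eq:density}
 p_s(\Phi(u)-a)\geq(\rho/s)^re^{-r/2}p_\rho(u).
\end{equation}

Since \(\Phi\) is injective, the change of variables formula, together with
\eqref{eq:jacobian} and \eqref{eq:density}, gives
\[
 1\geq\int_{V_-}p_s(\Phi(u)-a)\abs{\det D\Phi(u)}\dd u
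 \geq(\rho/s)^re^{-r/2}\;\E\bigl[e^{\cK_T}\mid\xi^\perp\bigr].
\]
Finally, \(s^2/\rho^2\leq e^{2\eps\tau_T}(1+\tau_T^2\Lambda^2R^2/(r\rho^2))\).
Averaging over \(\xi^\perp\) proves \eqref{eq:main}, and Markov's inequality
gives \eqref{eq:whp}. The last assertion holds because each index with
\(\nu(x_k)>\eta\) contributes more than \(\log(1+\alpha\eta)\) to \(\cK_T\).
\qed

\subsection{Proof of Theorem~\ref{thm:complexity}}\label{sec:proof-complexity}

Condition \eqref{eq:smooth} holds with \(L=\Lambda/\sigma\), so
Theorem~\ref{thm:main} applies. We have \(\log(1+\alpha\eta)\geq\alpha\eta/2\)
and \(r\eps\leq\eta/8\). On the event \eqref{eq:whp}, the number of indices
\(k<T\) with \(\nu(x_k)>\eta\) is therefore at most
\[
 \frac{2(r\eps\alpha T+B_T)}{\alpha\eta}\leq\frac T4+\frac{2B_T}{\alpha\eta}.
\]

It remains to count the indices with \(\gap(x_k)>\eta\). Let
\(f_\eps:=f+\eps\phi\) and \(\Delta_k:=x_{k+1}-x_k\). By \eqref{eq:dual},
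\(\nabla f(x_k)+\eps y_{k+1}=(y_k-y_{k+1})/\alpha\). Strong convexity of
\(\phi\) and \(\alpha\leq\sigma/\Lambda\) then give
\[
 f_\eps(x_{k+1})-f_\eps(x_k)
 \leq\ip{\nabla f(x_k)+\eps y_{k+1}}{\Delta_k}+\frac\Lambda2\norm{\Delta_k}^2
 \leq-\frac\Lambda2\norm{\Delta_k}^2 .
\]
Also \(\phi(x_0)-\phi(x_k)\leq\ip{y_0}{x_0-x_k}\), so
\(f_\eps(x_0)-f_\eps(x_k)\leq\Gamma R\). It follows that
\(\Lambda^2\sum_k\norm{\Delta_k}^2\leq2\Lambda\Gamma R\).

Set \(\zeta_k:=\nabla f(x_k)+\eps y_k\) and \(\beta:=1/(1+\alpha\eps)\). Then
\(\norm{\zeta_0}\leq\Gamma\), and \eqref{eq:dual} gives
\[
 \zeta_{k+1}=\beta\zeta_k+Q\Delta_k .
\]
Thus \((\zeta_k)\) is the convolution of \((\beta^k)\) with
\((\zeta_0,Q\Delta_0,Q\Delta_1,\ldots)\). Since \(\alpha\eps\leq1\), we have
\(1-\beta\geq\alpha\eps/2\), and Young's inequality yields
\[
 \sum_{k\geq0}\norm{\zeta_k}^2
 \leq\frac{\Gamma^2+2\Lambda\Gamma R}{(1-\beta)^2}
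 \leq\frac{4(\Gamma+\Lambda R)^2}{(\alpha\eps)^2}.
\]
For \(z\in X\),
\[
 \ip{\nabla f(x_k)}{x_k-z}=\ip{\zeta_k}{x_k-z}+\eps\ip{y_k}{z-x_k}
 \leq R\norm{\zeta_k}+\eta/2 .
\]
Hence \(\gap(x_k)>\eta\) forces \(\norm{\zeta_k}>\eta/(2R)\). The number of such
indices is at most the last term of \eqref{eq:count}.\qed

\subsection{Proofs of Theorem~\ref{thm:avoid} and Corollary~\ref{cor:second}}
\label{sec:proof-avoid}

When \(x_k\) approaches the boundary, \(y_k\) tends to infinity, so there is no
dual fixed point at which to linearize. We compare pairs of orbits instead.

\begin{lemma}\label{lem:trap}
Under the assumptions of Theorem~\ref{thm:avoid}, let \(\bar x\in X\) be a point
at which \(\nabla^2f(\bar x)\) is not positive semidefinite on \(V_{\bar x}\).
Then \(\bar x\) has a closed neighborhood \(U\) in \(X\) such that, for every
\(j\geq0\), the set
\[
 Y_j:=\{y\in V:m(G_{k-1}\circ\cdots\circ G_j(y))\in U\text{ for all }k\geq j\}
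\]
is null. Here the empty composition is the identity.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:extension}, \(M(x):=-\nabla^2f(x)H(x)\) is continuous on
\(X\). Its eigenvalues are those of \(-H(x)^{1/2}\nabla^2f(x)H(x)^{1/2}\), so
they are real and at least \(-L\). Since \(\range H(\bar x)=V_{\bar x}\), the
operator \(M(\bar x)\) has a positive eigenvalue. Let \(\beta\) be the smallest
one.

Choose a Jordan basis for \(M(\bar x)\), and let \(D\) be the diagonal part.
Write \(\abs\cdot\) for the maximum norm in this basis and for the induced
operator norm. After rescaling the basis, \(\abs{M(\bar x)-D}\leq\beta/8\).
Split vectors as \(v=(v^u,v^c)\), where \(v^u\) collects the coordinates with
positive eigenvalues.

Because \(m\) is Lipschitz and \(M\) is continuous, there are \(\varrho>0\) and
a closed neighborhood \(U\) of \(\bar x\) such that
\(\abs{M(m(y'))-D}\leq\beta/4\) whenever \(m(y)\in U\) and
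\(\abs{y-y'}\leq\varrho\). For such \(y\) and \(y'\), integration along the
segment between them gives
\begin{equation}\label{eq:secant}
 \nabla f(m(y'))-\nabla f(m(y))=(D+N)(y-y'),\qquad\abs N\leq\beta/4 .
\end{equation}
Shrink \(U\) so that
\(\abs{\nabla f(x)-\nabla f(x')}\leq\varsigma:=\varrho/(\bar\alpha+4/(3\beta))\)
for \(x,x'\in U\).

Take two orbits \(y_k,y_k'\) that start in \(Y_j\) at time \(j\), and let
\(v_k:=y_k-y_k'\). Suppose that
\begin{equation}\label{eq:cone}
 0<\abs{v_k}=\abs{v_k^u}\leq\varrho
\end{equation}
for some \(k\geq j\). By \eqref{eq:secant},
\(v_{k+1}=(I+\alpha_kD+\alpha_kN)v_k\). Since \(\alpha_kL<1\),
\[
 \abs{v_{k+1}^u}\geq\bigl(1+\tfrac34\alpha_k\beta\bigr)\abs{v_k},\qquad
 \abs{v_{k+1}^c}\leq\bigl(1+\tfrac14\alpha_k\beta\bigr)\abs{v_k}.
\]
Moreover, \(\frac34\beta\abs{v_k}\leq\abs{(D+N)v_k}\leq\varsigma\), so
\(\abs{v_{k+1}}\leq\abs{v_k}+\bar\alpha\varsigma\leq\varrho\). Thus
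\eqref{eq:cone} persists, while \(\abs{v_k}\) is multiplied by at least
\(1+\frac34\alpha_k\beta\) at each step. This contradicts \(\tau_k\to\infty\).

In particular, two distinct points of \(Y_j\) with the same \(c\)-component are
more than \(\varrho\) apart. Each slice of the closed set \(Y_j\) in the
\(u\)-directions is therefore countable, and Fubini's theorem shows that
\(Y_j\) is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
By Lindel\"of's theorem, countably many of the neighborhoods \(U\) suffice for
their interiors in \(X\) to cover all points \(\bar x\) considered in
Lemma~\ref{lem:trap}. If \(x_k\) converges to such a point, then \(y_j\in Y_j\)
for some \(j\) and one of these neighborhoods. The eigenvalues of \(DG_k\) are
at least \(1-\bar\alpha L>0\). Each \(G_k\) is therefore a local \(C^1\)
diffeomorphism, and preimages of null sets under it are null. The exceptional
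\(y_0\) thus lie in a countable union of null sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:second}]
The first claim combines Theorems~\ref{thm:DT} and~\ref{thm:avoid}. For the
second we use a standard genericity argument~\cite{spingarn}. For a face \(F\),
let \(V_F\) be the space parallel to \(F\), and let \(N_F\) be the normal cone
of \(X\), within \(V\), along \(\ri F\). This cone spans the orthogonal
complement \(V_F^\perp\) of \(V_F\) in \(V\). The map
\[
 \Psi_F:\ri F\times V_F^\perp\to V,\qquad\Psi_F(x,v):=\nabla f(x)+v,
\]
is \(C^1\) between manifolds of dimension \(d\). By Sard's theorem its critical
values form a null set. The image of \(\ri F\times(N_F\setminus\ri N_F)\) is
null as well.

Let \(a\) avoid these sets for every \(F\), and let \(x\in\ri F\) be a KKT point
of \(f-\ip a\cdot\). Then \(a-\nabla f(x)\in\ri N_F\), so the critical cone at
\(x\) is \(V_F\). Invertibility of \(D\Psi_F\) means that \(\nabla^2f(x)\) is
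nondegenerate on \(V_F\). Every second-order KKT point therefore satisfies the
second-order sufficient condition and is a strict local minimizer. The first
claim applies to \(f-\ip a\cdot\), which completes the proof.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Shannon entropy}

Let \(X\) be the set of \(n_1\times n_2\) couplings of two positive probability
vectors, with \(n_1,n_2\geq2\), and let \(C_1,C_2\) be symmetric cost matrices.
On \(X\), the Gromov--Wasserstein objective with square loss equals
\[
 f(\Pi)=-2\ip{C_1\Pi C_2}{\Pi}
\]
up to a constant. Its Hessian is \(-4\widehat C_1\otimes\widehat C_2\), where
\(\widehat C_i\) is the compression of \(C_i\) to \(\1^\perp\). In particular,
\(f\) is concave if \(\widehat C_1,\widehat C_2\preceq0\); see
\cite{maron,sejourne}. For the Shannon entropy we may take \(\sigma=1\),
\(L=\Lambda\) and \(\Omega=\log(n_1n_2)\), and we have \(R\leq\sqrt2\).

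Theorems~\ref{thm:main} and~\ref{thm:complexity} thus apply to every nonconvex
instance. If the costs are squared distances between points of \(\R^{d_1}\) and
of \(\R^{d_2}\), then \(\widehat C_i\) has rank at most \(d_i\). In that case
\(r\leq d_1d_2\), however many points there are. The asymptotic results take
the following form.

\begin{corollary}\label{cor:gw}
Let \(\eps=0\) and \(\alpha_k\equiv\alpha\). The following hold for almost
every initial coupling.
\begin{enumerate}[label=(\roman*)]
\item If \(\alpha\Lambda<1\), the iterates converge to a second-order KKT point.
\item If \(\widehat C_1,\widehat C_2\preceq0\), then for any fixed \(\alpha>0\)
they converge linearly to a local minimizer.
\item If \(\widehat C_1,\widehat C_2\prec0\), this minimizer is a vertex of
\(X\). For uniform marginals with \(n_1=n_2\), it is a permutation matrix
divided by \(n_1\).
\end{enumerate}
\end{corollary}

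\begin{proof}
Part (i) follows from Corollary~\ref{cor:second}, and (ii) from
Theorem~\ref{thm:concave}. In (iii), \(f\) is strictly concave, so its local
minimizers are vertices. Birkhoff's theorem identifies the vertices.
\end{proof}

The hypothesis of (iii) holds when the costs are the Euclidean distances
between distinct points~\cite{schoenberg}.

\subsection{Fermi--Dirac entropy}

On \(X=[-1,1]^n\), take
\(h_i(t)=\frac12[(1+t)\log(1+t)+(1-t)\log(1-t)]\). Then \(m=\tanh\)
coordinatewise and \(H(x)=\Diag(1-x_i^2)\). Let \(f\) be quadratic, with a
Hessian \(Q\neq0\) whose diagonal is zero. This covers continuous formulations
of maximum cut, and multiplicative weights in potential games with pairwise
interactions and two actions per player. Such dynamics are known to abandon
mixed states asymptotically~\cite{kpt,mpp}. Theorem~\ref{thm:main} gives a
finite-time version.

\begin{corollary}
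Let \(\eps=0\), \(\alpha_k\equiv\alpha\leq2/\Lambda\) and \(\eta>0\), and assume
\eqref{eq:init}. With probability at least \(1-\delta\), all but at most
\(B_T/\log(1+\alpha\eta)\) of the indices \(k<T\) satisfy
\[
 Q_{ij}^2\,(1-x_{k,i}^2)(1-x_{k,j}^2)\leq\eta^2\qquad\text{for all }i,j .
\]
\end{corollary}

\begin{proof}
For \(i\neq j\), the principal submatrix of \(H(x)^{1/2}QH(x)^{1/2}\) on
\(\{i,j\}\) has eigenvalues \(\pm Q_{ij}\sqrt{(1-x_i^2)(1-x_j^2)}\). By
interlacing, their modulus is at most \(\nu(x)\). Apply
Theorem~\ref{thm:main} with \(L=\Lambda\).
\end{proof}

\subsection{Self-concordant barriers}

Let \(\phi\) be a \(\vartheta\)-self-concordant barrier for \(X\). Then
\(\ip{\nabla\phi(x)}{z-x}\leq\vartheta\) for \(z\in X\), and the unit Dikin
ellipsoid at \(x\) lies in \(X\)~\cite{nesterov}. The latter fact gives
\(\nabla^2\phi\succeq4R^{-2}I\). Theorem~\ref{thm:complexity} therefore holds
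with \(\Omega=\vartheta\) and \(\sigma=4/R^2\). This covers nonconvex quadratic
programs over polytopes, intersections of ellipsoids, and bounded
spectrahedra.

\section{Conclusion}

For quadratic objectives, one random perturbation of the starting point bounds
the negative curvature along the entire run of mirror descent, for every kernel
and every compact convex set. With a small regularization, this gives
approximate second-order KKT points in polynomially many steps. On polytopes,
the boundary limits of~\cite{dingtoh} are almost surely second-order KKT
points, and entropic mirror descent almost surely finds a local minimizer of a
concave objective. We do not know whether the exponent \(4\) in
Theorem~\ref{thm:complexity} can be lowered. It also remains open whether, on
curved sets such as spectrahedra, the limits satisfy the second-order condition
that includes the curvature of the boundary.

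\appendix

\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

Here \(V=\ker A\), and \(\ip u{y_k}=\sum_iu_i\log x_{k,i}\) for \(u\in V\). For
a face \(F\) of \(X\), let \(M_F\) be the convex set of maximizers of \(f\) on
\(F\). Along a segment of \(M_F\) with direction \(v\) we have
\(\ip v{\nabla^2f\,v}=0\). Since \(\nabla^2f\preceq0\) on \(X\), this gives
\(\nabla^2f\,v=0\). Hence \(\nabla f\) is constant on \(M_F\).

\medskip
\noindent\emph{Step 1: the gradients converge.}
Let \(y(t)\) be the piecewise linear curve with \(y(\tau_k)=y_k\). Put
\(x(t):=m(y(t))\), and \(g(t):=\nabla f(x_k)\) on \([\tau_k,\tau_{k+1})\). Then
\(\dot x=-H(x)g\), so \(x(\cdot)\) is Lipschitz. By concavity,
\[
 f(x_k)-f(x_{k+1})\geq\ip{\nabla f(x_k)}{x_k-x_{k+1}}
 =\int_{\tau_k}^{\tau_{k+1}}\ip g{H(x)g}\dd t .
\]
Thus \(\int_0^\infty\ip g{H(x)g}\dd t<\infty\). As \(H\) is bounded, \(\dot x\)
is square integrable. Hence \(x_{k+1}-x_k\to0\), and the cluster set of
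\((x_k)\) is connected.

Let \(x_{k_j}\to\bar x\). If \(H(\bar x)\nabla f(\bar x)\neq0\), then by
continuity the integrand is bounded away from zero on intervals of fixed length
starting at \(\tau_{k_j}\), which is impossible. So \(\nabla f(\bar x)\) is
orthogonal to \(V_{\bar x}\), and \(\bar x\in M_F\) for the smallest face \(F\)
containing \(\bar x\). Consequently \(\nabla f\) takes finitely many values on
the cluster set. By connectedness it takes a single value \(c\). It follows
that \(\nabla f(x_k)\to c\) and \(y_k/\tau_k\to-c\).

\medskip
\noindent\emph{Step 2: the linearized gap decays exponentially.}
For a fixed linear objective such decay is classical~\cite{cominetti}. Circuits
let us allow for the \(o(\tau_k)\) error in \(y_k\). Choose \(\gamma,\chi>0\)
such that every circuit \(u\) satisfies \(\norm u_1\leq\chi\abs{u_i}\) whenever
\(u_i\neq0\), and \(\ip cu\geq2\gamma\norm u_1\) whenever \(\ip cu>0\).

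Let \(\hat x\) minimize \(\ip c\cdot\) on \(X\), and decompose \(x_k-\hat x\) by
Lemma~\ref{lem:conformal}. Consider a summand \(u\) with \(\ip cu>0\). The
numbers \(\log x_{k,i}\) are bounded above. Hence, for large \(k\) and
uniformly in \(u\),
\[
 \sum_{u_i>0}u_i\log x_{k,i}
 =\ip u{y_k}+\sum_{u_i<0}\abs{u_i}\log x_{k,i}
 \leq-\gamma\tau_k\norm u_1 .
\]
Some index \(i\) with \(u_i>0\) therefore has
\(x_{k,i}\leq e^{-\gamma\tau_k}\). By conformality,
\(u_i\leq x_{k,i}-\hat x_i\leq x_{k,i}\), so
\(\norm u_1\leq\chi e^{-\gamma\tau_k}\). Summing over the decomposition gives
\begin{equation}\label{eq:lp}
 0\leq\ip c{x_k-\hat x}=O(e^{-\gamma\tau_k}).
\end{equation}

\medskip
\noindent\emph{Step 3: linear convergence.}
Let \(x_\star\) be a cluster point. Then \(\nabla f(x_\star)=c\), and
\(x_\star\) minimizes \(\ip c\cdot\) by \eqref{eq:lp}. So \(x_\star\) is a KKT
point. The three-point identity and the monotonicity of \(-\nabla f\) give
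\begin{align*}
 D_\phi(x_\star,x_{k+1})-D_\phi(x_\star,x_k)
 &=D_\phi(x_k,x_{k+1})+\alpha_k\ip{\nabla f(x_k)}{x_\star-x_k}\\
 &\geq-\alpha_k\ip c{x_k-x_\star}.
\end{align*}
Along a subsequence converging to \(x_\star\), the relative entropy
\(D_\phi(x_\star,\cdot)\) tends to zero. Summing from \(k\) up to the indices of
that subsequence, and using \eqref{eq:lp} and \(\alpha_j\leq\bar\alpha\), we get
\[
 \frac\sigma2\norm{x_k-x_\star}^2\leq D_\phi(x_\star,x_k)
 \leq\sum_{j\geq k}\alpha_j\ip c{x_j-x_\star}=O(e^{-\gamma\tau_k}).
\]
This proves (i).

\medskip
\noindent\emph{Step 4: limits that are not local minimizers.}
Let \(F\) be the smallest face containing \(x_\star\). We claim that
\(F=\arg\min_X\ip c\cdot\). The set of minimizers is a face containing
\(x_\star\), so it contains \(F\). Conversely, let \(\hat x\) be a minimizer and
\(v:=\hat x-x_\star\). By (i) and the Lipschitz continuity of \(\nabla f\), the
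sequence \(y_k+\tau_kc\) converges. Since \(\ip cv=0\), the sum
\(\sum_iv_i\log x_{k,i}\) is bounded. Whenever \(x_{\star,i}=0\), we have
\(v_i\geq0\) and \(\log x_{k,i}\to-\infty\). All these \(v_i\) must vanish, so
\(\hat x\in F\).

Suppose that \(x_\star\) lies in the interior of \(M_F\) relative to
\(\aff F\). This is automatic if \(F\) is a vertex. For \(x\in X\) near
\(x_\star\), the projection \(x'\) of \(x\) onto \(F\) lies in \(M_F\).
Hoffman's bound~\cite{hoffman} gives a constant \(\gamma'>0\) with
\(\ip c{x-x'}\geq\gamma'\norm{x-x'}\). Hence, as \(x\to x_\star\),
\[
 f(x)-f(x_\star)=f(x)-f(x')\geq(\gamma'-o(1))\norm{x-x'}\geq0 .
\]
A limit that is not a local minimizer therefore lies in
\(\ri F\cap\partial M_F\) for some face \(F\) of dimension \(p\geq1\), where
\(\partial\) denotes the boundary within \(\aff F\).

\medskip
\noindent\emph{Step 5: the volume argument.}
Fix such a face \(F\) and an integer \(N\geq1\). Let \(J\) be the set of
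coordinates that are positive on \(\ri F\), and put
\begin{align*}
 K&:=\{x\in\partial M_F:x_i\geq1/N\text{ for }i\in J\},\\
 Y&:=\{y_0:\norm{y_0}\leq N,\ \dist(x_k,K)\leq Ne^{-\tau_k/N}
        \text{ for all }k\}.
\end{align*}
By Steps 3 and 4, countably many such closed sets \(Y\) cover the exceptional
starting points. It suffices to show that \(Y\) is null.

The set \(K\) lies in the boundary of a compact convex subset of a
\(p\)-dimensional space. It can thus be covered by \(O(s^{1-p})\) balls of
radius \(s\) as \(s\downarrow0\). Let \(P_F\) be the orthogonal projector onto
the space parallel to \(F\). Vectors in that space are supported in \(J\), so
\(P_Fy_k\) is a linear function of \((\log x_{k,i})_{i\in J}\). In particular,
it is a Lipschitz function of \(x_k\) near \(K\). As \(y_0\) ranges over \(Y\),
the points \(P_Fy_k\) therefore lie in a set of \(p\)-dimensional measure
\(O(e^{-\tau_k/N})\). Since also \(\norm{y_k}=O(\tau_k)\), the image of \(Y\)
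after \(k\) steps has measure \(O(\tau_k^{d-p}e^{-\tau_k/N})\), which tends to
zero.

On the other hand, \(G_k=\nabla(\phi-\alpha_kf)\circ m\) is injective, because
\(\phi-\alpha_kf\) is strictly convex. Its Jacobian determinant
\(\det(I-\alpha_k\nabla^2f\,H)\) is at least one. No step decreases measure, so
\(Y\) is null. This proves (ii).\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{(i)} Let \(X\) be the unit ball of \(\R\times\R^r\), let
\(\phi(x)=-\sqrt{1-\norm x^2}\), and let \(f(t,z)=-t-\theta\norm z^2/2\). Then
\eqref{eq:smooth} holds with \(L=0\). Write \(y_k=(s_k,v_k)\) and
\(\ell_k:=\sqrt{1+\norm{y_k}^2}\). We have \(x_k=(t_k,z_k)=y_k/\ell_k\) and
\(H(x_k)=(I-x_kx_k^\tp)/\ell_k\), and the iteration is
\[
 s_{k+1}=s_k+1,\qquad v_{k+1}=(1+\theta/\ell_k)v_k .
\]
Since \(\ell_k\geq\max\{1,s_0+k\}\), we get \(\norm{v_k}=O(k^\theta)\). Thus
\(\ell_k/k\to1\) and \(z_k\to0\). The numbers \(\nu_i(x_k)\) are the eigenvalues
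of \(\theta(I_r-z_kz_k^\tp)/\ell_k\), so each equals \((\theta+o(1))/k\).
Summation gives the claim.

\medskip
\noindent\emph{(ii)} For \(t\in[-1,1]^n\), with the conventions \(t_0:=1\) and
\(t_{n+1}:=0\), let
\[
 f(t):=\sum_{i=1}^nt_i^2\bigl(1-\tfrac32t_{i-1}\bigr).
\]
The absolute row sums of \(\nabla^2f\) are at most \(11\). In dual coordinates
\(s_j\), with \(t_j=\tanh s_j\), one step is
\[
 s_j^+=s_j-\alpha t_j(2-3t_{j-1})+\tfrac32\alpha t_{j+1}^2 .
\]
This preserves positivity, because \(\alpha\leq1/2\) and \(\tanh s<s\) for
\(s>0\).

Let \(\mu_i(k):=\max_{j\geq i}y_{k,j}\), and let \(T_i\) be the first \(k\) with
\(\mu_i(k)>1/10\). Then \(1\leq T_1\leq\cdots\leq T_n\leq\infty\). Using
\(0.99s\leq\tanh s\leq s\) on \([0,1/10]\), we obtain, for \(i<n\),
\[
 \mu_{i+1}(k+1)\leq
 \begin{cases}
  (1-1.5\alpha)\,\mu_{i+1}(k),&k<T_i,\\
  (1+1.15\alpha)\,\mu_{i+1}(k),&k<T_{i+1}.
 \end{cases}
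\]
If \(T_{i+1}\) is finite, these bounds force \(1.15(T_{i+1}-T_i)>1.5T_i\). Hence
\(T_{i+1}\geq2T_i\), and \(T_n\geq2^{n-1}\).

For \(k<T_n\), the point \(t=x_k\) has \(t_n\leq1/10\). Let \(i\geq1\) be the
first index with \(t_i<0.9\). Then \(t_{i-1}\geq0.9\), and the \(i\)th diagonal
entry of the scaled Hessian gives
\[
 \nu(x_k)\geq(3t_{i-1}-2)(1-t_i^2)\geq0.7\cdot0.19>1/8 .
\]

\medskip
\noindent\emph{(iii)} On the simplex of \(\R^3\), let
\(f(t)=\frac12t_1^2+2t_1t_2-\frac12t_2^2\). A step of size \(\alpha\) multiplies
\(t_1/t_3\) by \(e^{-\alpha(t_1+2t_2)}\) and \(t_2/t_1\) by
\(e^{-\alpha(t_1-3t_2)}\). If initially \(t_2<t_1/3\), both ratios decrease at
every step. If \(t_1/t_3\) had a positive limit, then \(t_1\) would stay bounded
away from zero, contradicting \(\tau_k\to\infty\). Hence the iterates converge
to \((0,0,1)\). Both \(f\) and \(\nabla f\) vanish there, while
\(f(0,s,1-s)<0\) for \(s>0\). A similar phenomenon is known for projected
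gradient descent~\cite{nouiehed}.\qed

\end{document}
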